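# Two Moreau Envelopes: A Short Convergence Proof for Q-MINO, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li (2026) asserts that the quantization-aware optimizer Q-MINO has square-summable increments and converges in expectation to a neighborhood of the stationary set whose size is set by the gradient bias $\delta$. As printed, the theorem is false: with $\delta=0$, Q-MINO can converge almost surely to the maximizer of a linear objective on an interval. The original proof uses three premises that the statement omits. From these premises we derive both conclusions by a short argument that compares two Moreau envelopes. It needs no Kurdyka–Łojasiewicz (KL) inequality, augmented Lyapunov functional, or martingale theorem, and it gives convergence to the stationary set itself. None of the three premises can simply be deleted. Without the strongest one, we still prove neighborhood convergence, with an explicit radius depending on both bias and noise.

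## 1 Introduction

Quantization-aware training fits a network whose deployed weights lie on a discrete grid. Rounding has no useful derivative, so training relies on surrogate gradients such as the straight-through estimator [Bengio et al. (2013)], which are biased as well as noisy. Q-MINO [Li (2026)] aims to stabilize them by stepping along a short convex combination of recent averaged gradients. For a composite objective $\Phi=f+r$ and bias at most $\delta$, Theorem 5 of that paper claims

$$\sum_{k=0}^\infty \mathbb E\|x_{k+1}-x_k\|^2<\infty, \tag{1}$$

$$\lim_{k\to\infty}\mathbb E\operatorname{dist}(x_k,\mathcal U_\delta)=0. \tag{2}$$

Its proof specifies the neighborhood as

$$\mathcal U_\delta=\{x:\operatorname{dist}(0,\partial\Phi(x))\le C_\delta\delta\},\qquad C_\delta=(1+L\eta_0)\sqrt{12/\rho}.$$

That proof, the only one we know of, also uses monotone step sizes, bounded iterates, and an unproved recursion for the tracking error. Under the printed hypotheses alone, both (1) and (2) can fail. **We therefore do not prove the statement as printed.** We prove its conclusions from the premises of its proof, and then give a replacement that does not use the recursion.

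### 1.1 Moreau Envelopes & Inexact Gradients

Davis & Drusvyatskiy (2018) showed that the Moreau envelope is a Lyapunov function for stochastic proximal gradient methods. Our Lemma 3 is a pathwise form of their estimate. Such an estimate makes a stationarity measure small along a subsequence. To reach the whole sequence, Li & Milzarek (2022) use a crossing argument, for unbiased gradients and a regularizer that is Lipschitz on its domain. We instead apply the estimate to *two* envelopes. Both converge in expectation, so their difference does too, and the difference measures stationarity. This last property is the analogue of a known property of the D-gap function for variational inequalities [Peng (1997)].

For persistent errors, the closest results are those of Solodov & Zavriev (1998), Tadić & Doucet (2017), and Bolte et al. (2024). The last two use continuous-time dynamics, for smooth and for Lipschitz semialgebraic objectives respectively. From them we take the idea that the size of the set of near-critical values controls the limiting error. Our argument stays in discrete time. We have not seen several envelopes used together in this way before.

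### 1.2 Outline & Summary of Contributions

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 gives counterexamples. Section 5 discusses scope. The proofs in Appendix A use only elementary convex analysis and probability.

- **Short Proof:** Theorem 4 gives (1), and a stronger form of (2), from the premises of the original proof.
- **Persistent Noise:** Theorem 5 gives neighborhood convergence without the tracking recursion, at error level $\delta+\sqrt m\,\sigma$.
- **Counterexamples:** Section 4 shows that each added premise is needed in Theorem 4, and that $\mathcal U_\delta$ can fail to attract the iterates even without noise.

## 2 Quantization-Aware Minimal-Norm Optimizer (Q-MINO)

Fix $x_0\in\mathbb R^d$, a bundle size $m\ge1$, and parameters $\beta\in[0,1)$, $\lambda\ge0$, $\rho\in(0,1]$. At step $k$, the method receives a surrogate gradient $\hat g_k$ and forms

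$$\bar g_k=\beta\bar g_{k-1}+(1-\beta)\hat g_k,\qquad \bar g_{-1}=0.$$

Let $G_k$ have columns $\bar g_j$ for $j\in\mathcal I_k=\{j\ge0:k-m<j\le k\}$. The weights $\alpha_k$ result from $T_{\rm FW}\ge1$ Frank–Wolfe steps, of sizes $2/(t+2)$ for $t=0,1,\dots$, on the problem

$$\min_\alpha\ \tfrac12\|G_k\alpha\|^2+\lambda\epsilon_k^\top\alpha\quad\text{subject to}\quad \alpha\ge0,\quad \mathbf 1^\top\alpha=1,\quad \langle G_k\alpha,\bar g_k\rangle\ge\rho\|\bar g_k\|^2.$$

The entries of $\epsilon_k$ are proportional to $\|Q(x_j)-Q(x_k)\|^2$, where $Q$ is the quantizer. With $d_k=G_k\alpha_k$, the update satisfies

$$x_{k+1}=\operatorname{prox}_{\eta_kr}(x_k-\eta_kd_k),\qquad d_k\in\operatorname{conv}\{\bar g_j:j\in\mathcal I_k\}. \tag{3}$$

Our convergence proofs use nothing about the method except (3). We write

$$s_k=x_{k+1}-x_k,\qquad \zeta_k=d_k-\nabla f(x_k).$$

## 3 Theoretical Analysis

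### 3.1 Assumptions & Mathematical Preliminaries

The printed hypotheses of Li's theorem are in force throughout.

- **Smoothness:** $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.
- **Bias & Variance:** With $n_k=\bar g_k-\mathbb E[\bar g_k\mid x_k]$, there are $\delta\ge0$ and $\sigma>0$ such that
$$\|\mathbb E[\bar g_k\mid x_k]-\nabla f(x_k)\|\le\delta,\qquad \mathbb E[\|n_k\|^2\mid x_k]\le\sigma^2.$$
- **Regularizer:** $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- **Lower Bound:** $\Phi=f+r\ge\Phi^*>-\infty$.
- **Step Sizes:** The numbers $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

The following three premises are assumed only where named.

- **(H1) Monotone Steps:** $\eta_{k+1}\le\eta_k$ for all $k$.
- **(H2) Bounded Iterates:** Almost surely, all $x_k$ lie in a fixed compact set $K$.
- **(H3) Summable Tracking Error:** $\sum_k\eta_k\mathbb E\|\zeta_k\|^2<\infty$.

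All three occur in Appendix A of Li (2026). Premise (H1) is invoked in the proof of its Theorem 5, and (H2) in the proof of its Lemma 2. For (H3), the proof of its Theorem 5 sets $\mathcal V_k=\|\bar g_k-d_k\|^2+\|\bar g_k-\nabla f(x_k)\|^2$ and asserts, with $\beta>0$, that

$$\mathbb E[\mathcal V_{k+1}\mid\mathcal F_k]\le(1-\beta)\mathcal V_k+C_1\eta_k^2.$$

This implies $\sum\mathbb E\mathcal V_k<\infty$, and hence (H3), because $\|\zeta_k\|^2\le2\mathcal V_k$.

Let $S=\{x:0\in\partial\Phi(x)\}$ be the stationary set, where $\partial\Phi=\nabla f+\partial r$. Both $S$ and $\mathcal U_\delta$ are closed, since $\partial r$ has a closed graph. For $\mu\in[2L,3L]$, define the Moreau envelope

$$M_\mu(x)=\min_y\Big\{\Phi(y)+\frac\mu2\|y-x\|^2\Big\}\ \ge\ \Phi^*.$$

The minimand is strongly convex, so it has a unique minimizer $p_\mu(x)$, characterized by

$$\mu\,(x-p_\mu(x))\in\partial\Phi(p_\mu(x)). \tag{4}$$

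Put $a_\mu(x)=\|x-p_\mu(x)\|$ and $a=a_{3L}$. By (4), each $a_\mu$ vanishes exactly on $S$. Moreover, every $x$ is at distance $a(x)$ from a point with a subgradient of norm $3La(x)$.

The next definition is needed only for Proposition 6.

**Definition 1 (KL Property).** $\Phi$ has the KL property at $x^*$ if there are $b>0$ and a continuous concave $\varphi:[0,b)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,b)$, such that

$$\varphi'(\Phi(x)-\Phi(x^*))\operatorname{dist}(0,\partial\Phi(x))\ge1$$

for all $x$ near $x^*$ with $0<\Phi(x)-\Phi(x^*)<b$.

### 3.2 Theoretical/Convergence Results

**Lemma 2 (Envelope Comparison).** *For $\mu\in[2L,3L]$, the functions $M_\mu$ and $a_\mu$ are Lipschitz on bounded sets, and $a\le a_\mu$. As $\mu$ varies, $M_\mu(x)$ takes exactly the values in $J(x)=[M_{2L}(x),M_{3L}(x)]$, and*

$$\frac L2\,a(x)^2\le M_{3L}(x)-M_{2L}(x)\le\frac L2\,a_{2L}(x)^2. \tag{5}$$

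**Lemma 3 (Envelope Descent).** *If $\mu\in[2L,3L]$ and $\eta_k\le1/(3L)$, then*

$$M_\mu(x_{k+1})-M_\mu(x_k)\le\frac\mu2\Big[\big((1-L\eta_k)a_\mu(x_k)+\eta_k\|\zeta_k\|\big)^2-a_\mu(x_k)^2\Big]. \tag{6}$$

**Theorem 4 (Asymptotic Convergence).**

1. **Square-Summable Increments:** *Under (H1), the bound (1) holds.*
2. **Convergence to the Stationary Set:** *Under (H3), $\mathbb E\,a(x_k)^2\to0$. If (H2) also holds, then $S\cap K\ne\emptyset$ and*
$$\mathbb E\operatorname{dist}(x_k,S\cap K)\to0.$$
*In particular, (2) holds, both for $\mathcal U_\delta$ and for the compact set $\mathcal U_\delta\cap K$.*

Premise (H3) is strong enough to remove the error floor altogether. To describe what happens without it, define for $\varepsilon\ge0$

$$V_\varepsilon=\bigcup_{x\in K,\ La(x)\le\varepsilon}J(x),\qquad R(\varepsilon)=\sqrt{\frac{2|V_\varepsilon|}{L}},\qquad \mathcal W_\varepsilon=\{x\in K:a(x)\le R(\varepsilon)\},$$

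where $|\cdot|$ is Lebesgue measure. These objects depend only on $\Phi,L,K,\varepsilon$.

The set $V_\varepsilon$ of near-critical values is compact, because the endpoints of $J(x)$ are continuous and $x$ ranges over a compact set. By (5), $\mathcal W_\varepsilon$ contains $\{x\in K:La(x)\le\varepsilon\}$. For $\varepsilon>0$, it is therefore a compact neighborhood of $S\cap K$ in $K$.

**Theorem 5 (Neighborhood Attainment under Persistent Noise).** *Assume (H1) and (H2), and let $\varepsilon=\delta+\sqrt m\,\sigma$. Then $\mathcal W_\varepsilon\neq\emptyset$ and*

$$\mathbb E\operatorname{dist}(x_k,\mathcal W_\varepsilon)\to0.$$

**Proposition 6 (Radius under the KL Property).**

1. *If $\Phi$ has the KL property at each point of $S\cap K$, then $R(\varepsilon)\to0$ and $\mathcal W_\varepsilon$ decreases to $S\cap K$ as $\varepsilon\downarrow0$.*
2. *Suppose $(\Phi(y)-\Phi^*)^\theta\le c\operatorname{dist}(0,\partial\Phi(y))$ for all $y\in p_{3L}(K)$, where $c>0$ and $\theta\in(0,1)$. Then*
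$$R(\varepsilon)^2\le\frac{2(3c\varepsilon)^{1/\theta}}L+\frac{3\varepsilon^2}{L^2}.$$
*In particular, $R(\varepsilon)=O(\varepsilon)$ as $\varepsilon\downarrow0$ when $\theta\le1/2$.*

## 4 Counterexamples

Every example below satisfies the printed hypotheses.

### 4.1 Convergence to the Maximizer

A minimal-norm combination of unbiased gradients can be biased, as is known in multi-objective optimization [Liu & Vicente (2019)]. We use this effect to refute (2) even when (H1), (H2) and the KL property hold.

Take any $m\ge2$, $\rho\in(0,1)$, $\beta\in[0,1)$, $\lambda\ge0$, $T_{\rm FW}\ge1$, and steps satisfying (H1). Put $\kappa=(1-\rho)(1-\beta)^2/4$. On $\mathbb R$, let

$$f(x)=2x,\qquad r(x)=\begin{cases}-(2-\kappa)x,&x\in[0,1],\\+\infty,&\text{otherwise.}\end{cases}$$

Then $\Phi(x)=\kappa x$ on $[0,1]$, $S=\{0\}$, and $\operatorname{dist}(0,\partial\Phi)=\kappa$ on $(0,1]$. The KL property holds with $\varphi(t)=t/\kappa$.

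Let $x_0\in[0,1]$, let $Q$ be the sign quantizer with $Q(0)=1$, and let the $\hat g_k$ be independent and uniform on $\{1,3\}$. Since $0\le\bar g_k\le3$ for $k\ge-1$, the hypotheses hold with $\delta=2\beta$ and $\sigma=3$.

**Claim.** *Almost surely, $x_k\to1$.*

*Proof.* The quantizer is constant on $[0,1]$, so $\epsilon_k=0$. All entries of $G_k$ are positive, so every Frank–Wolfe linear subproblem minimizes $G_k\alpha$ over the feasible set. The first Frank–Wolfe step has size $1$. Hence

$$d_k=\max\Big\{\min_{j\in\mathcal I_k}\bar g_j,\ \rho\bar g_k\Big\}\le\bar g_k.$$

For $k\ge1$, the event $A_k=\{\hat g_{k-1}=1,\ \hat g_k=3\}$ has probability $1/4$. On it, $\bar g_{k-1}\le1+2\beta$, so $\bar g_k-\bar g_{k-1}\ge2(1-\beta)^2$ and

$$d_k\le\rho\bar g_k+(1-\rho)\bar g_{k-1}\le\bar g_k-8\kappa.$$

The point $x_{k+1}$ is the projection of $x_k+\eta_k(2-\kappa-d_k)$ onto $[0,1]$. Thus $y_k=1-x_k\ge0$ satisfies

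$$y_{k+1}\le\big(y_k+\eta_k(w_k-\kappa)\big)_+,\qquad w_k=\bar g_k-2-8\kappa\big(\mathbf 1_{A_k}-\tfrac14\big). \tag{7}$$

We check that $\sum\eta_kw_k$ converges almost surely. Write $\bar g_k=\hat g_k-\frac\beta{1-\beta}(\bar g_k-\bar g_{k-1})$. The series $\sum\eta_k(\bar g_k-\bar g_{k-1})$ converges by Dirichlet's test. The series $\sum\eta_k(\hat g_k-2)$, and the even and odd parts of $\sum\eta_k(\mathbf 1_{A_k}-\frac14)$, each have independent centered terms with summable variances. They converge almost surely by Kolmogorov's criterion.

Let $B_{j,n}=\sum_{k=j}^{n-1}\eta_k(w_k-\kappa)$. Unrolling (7) gives

$$y_n\le\max\{y_1+B_{1,n},\,B_{2,n},\dots,B_{n,n}\}.$$

For fixed $j$, we have $B_{j,n}\to-\infty$. By the Cauchy criterion, $\sup_{n\ge j}B_{j,n}\to0$ as $j\to\infty$. Hence $y_n\to0$. ∎

For $\beta=0$, and for all small $\beta>0$, we have $C_\delta\delta<\kappa$. Then $\mathcal U_\delta=\{0\}$ and $\mathbb E\operatorname{dist}(x_k,\mathcal U_\delta)\to1$. By Theorem 4, (H3) fails here, so it does not follow from the other assumptions.

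Changing the definition of $\mathcal U_\delta$ does not help. At $\beta=0$, the hypotheses hold for every $\delta\ge0$, so (2) fails for any family of compact sets decreasing to $S$ as $\delta\downarrow0$. Nor does it help to impose the bias bound on $\hat g_k$, as the proof of Li's Lemma 2 does, since here $\hat g_k$ is unbiased for every $\beta$.

### 4.2 Failure without Noise

In the remaining examples, $m=1$ and $\beta=0$, so $d_k=\hat g_k$. The runs are deterministic.

Fix $\delta,C>0$. Choose a trigonometric polynomial $F$ with $F'\le\delta/2$ and $F'(0)<-C\delta$. For example, take $F'=\frac\delta2(1-\mathsf F)$, where $\mathsf F$ is a Fejér kernel of mean one and high order. Let $P$ be a polynomial with $P(\cos t,\sin t)=F(t)$.

Let $r$ be the indicator of the closed unit disc. Let $f$ be smooth, compactly supported, and equal to $P(x)-A\|x\|^2$ near the disc. Take $A$ so large that $b(x)=-\langle\nabla f(x),x\rangle\ge0$ on the unit circle.

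Start on the circle and use $\hat g_k=\nabla f(x_k)-\delta x_k^\perp$, where $\perp$ denotes rotation by $\pi/2$. If $x_k=(\cos t_k,\sin t_k)$, then

$$x_k-\eta_kd_k=(1+\eta_kb(x_k))\,x_k+\eta_k(\delta-F'(t_k))\,x_k^\perp.$$

So $x_{k+1}$ is again on the circle, and the angle advances by an amount between two fixed positive multiples of $\eta_k$. Consequently $(1,0)$ is a limit point. Every subgradient there has norm at least $|F'(0)|>C\delta$.

Take $C=\sqrt{27/\rho}$ and monotone steps with $\eta_0\le\rho/(2L)$. Then $C_\delta\le C$, so this limit point lies outside the closed set $\mathcal U_\delta$, and (2) fails. Since $\sigma$ may be arbitrarily small here, merely replacing $\delta$ by $\delta+\sqrt m\,\sigma$ in $\mathcal U_\delta$ would not repair the theorem.

### 4.3 Monotone Steps & Bounded Iterates

**(H1) cannot be deleted from Theorem 4(1).** Let $r=0$, $t_n=10n^3$, and

$$f'(x)=\min\Big\{x,\ 1,\ \min_{n\ge1}\big(|x-t_n|-n\big)\Big\}.$$

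Then $f'$ is $1$-Lipschitz and $f'(t_n)=-n$. The dip around $t_n$ starts at or beyond $8n^3$, while the first $n$ dips below slope $1$ have total area $\sum_{i\le n}(i+1)^2\le4n^3$. So $f$ is bounded below.

Start at $x_0=1$ and use $\hat g_k=f'(x_k)-2$, the uphill bias of Ajalloeian & Stich (2020, Example 8). Then $s_k\ge\eta_k$. For each $n$ in turn, reach $t_n$ exactly using finitely many step sizes whose squares sum to at most $2^{-n}$. Then use the step size $1/(n+2)$, which moves the iterate by $1$. This gives $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, but $\sum s_k^2=\infty$.

**(H2) cannot be deleted from Theorem 4(2).** Take $f(x)=\log(1+e^{-x})$, $r=0$, and exact gradients. Then (H3) holds, but $S=\emptyset$ and $x_k\to\infty$. No compact set attracts the iterates.

## 5 Discussion

### 5.1 Comparison with the Original Argument

The original argument unrolls the moving average, builds an augmented Lyapunov functional, estimates subgradients, and then appeals to the KL inequality and the Robbins–Siegmund theorem. Its final step passes from a lower limit to a limit on the ground that increments vanish, which does not suffice (see Section 4.2).

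Here, (1) is one telescoping sum. Conclusion (2) follows by applying one inequality at $\mu=2L$ and $\mu=3L$ and subtracting the limits.

### 5.2 Limitations & Future Work

Premise (H3) is restrictive, so Theorem 5 is the relevant result when bias or noise persists. It assumes bounded iterates, which is automatic when $\operatorname{dom}r$ is bounded, as with weight clipping. Section 4.1 shows that the radius must depend on the noise, but we do not claim that $R(\delta+\sqrt m\,\sigma)$ is optimal. Our proofs ignore the alignment constraint, and using it might give a smaller radius.

## A Proofs of Theoretical/Convergence Results

Subtract a constant from $f$ so that $\Phi^*=0$. Fix $k_0\ge m$ with $\eta_k\le1/(4Lm)$ for all $k\ge k_0$.

All expectations below are finite. Indeed, induction using the variance bound and nonexpansiveness of the proximal map shows that $x_k,\bar g_k,d_k$ are square integrable. For a fixed $u\in\operatorname{dom}r$, we then have

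$$0\le M_\mu(x_k)\le\Phi(u)+\tfrac\mu2\|x_k-u\|^2,\qquad 0\le\Phi(x_{k+1})\le f(x_{k+1})+r(u)+\tfrac1{2\eta_k}\|u-x_k+\eta_kd_k\|^2,$$

and $f$ grows at most quadratically.

We use one fact about nonnegative real sequences. If $\sum b_k<\infty$, then

$$u_{k+1}\le u_k-\eta_kv_k+b_k\ \ (k\ge k_0)\quad\Longrightarrow\quad u_k\text{ converges and }\liminf v_k=0. \tag{8}$$

This holds because $u_k+\sum_{j\ge k}b_j$ is nonincreasing, and $\sum\eta_kv_k<\infty$ while $\sum\eta_k=\infty$.

*Proof.* **Lemma 2 (Envelope Comparison):** By (4) and monotonicity of $\partial r$,

$$(\mu-L)\|p_\mu(x)-p_\mu(x')\|\le\mu\|x-x'\|.$$

So $p_\mu$ and $a_\mu$ are Lipschitz. Using $p_\mu(x)$ as a competitor at $x'$ gives

$$M_\mu(x')-M_\mu(x)\le\frac\mu2\big(\|x'-p_\mu(x)\|^2-a_\mu(x)^2\big), \tag{9}$$

so $M_\mu$ is Lipschitz on bounded sets. For $\mu<\nu$, using each minimizer as a competitor in the other problem gives

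$$\frac{\nu-\mu}2\,a_\nu^2\le M_\nu-M_\mu\le\frac{\nu-\mu}2\,a_\mu^2.$$

This yields (5) and $a\le a_\mu$. It also shows that $\mu\mapsto M_\mu(x)$ is nondecreasing and continuous. ∎

*Proof.* **Lemma 3 (Envelope Descent):** Write $x=x_k$, $\eta=\eta_k$, $p=p_\mu(x)$. By (4),

$$p=\operatorname{prox}_{\eta r}\big(p+\eta\mu(x-p)-\eta\nabla f(p)\big).$$

Compare this with (3). Nonexpansiveness, $\eta\mu\le1$, and $\mu\ge2L$ give

$$\|x_{k+1}-p\|\le\big\|(1-\eta\mu)(x-p)-\eta(\nabla f(x)-\nabla f(p))-\eta\zeta_k\big\|\le(1-L\eta)a_\mu(x)+\eta\|\zeta_k\|.$$

Insert this in (9) with $x'=x_{k+1}$. ∎

*Proof.* **Theorem 4 (Asymptotic Convergence):** Let $k\ge k_0$.

*Part 1.* Put $\ell_k=\sum_{j=k-m+1}^{k-1}\|s_j\|$, so that $\|x_k-x_j\|\le\ell_k$ for $j\in\mathcal I_k$. By (3),

$$\|\zeta_k\|\le\delta+\max_{j\in\mathcal I_k}\|n_j\|+L\ell_k,\qquad\text{so}\qquad \mathbb E\|\zeta_k\|^2\le3\big(\delta^2+m\sigma^2+L^2\,\mathbb E\ell_k^2\big). \tag{10}$$

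Since $-d_k-s_k/\eta_k\in\partial r(x_{k+1})$, convexity of $r$ and smoothness of $f$ give

$$\eta_k\big(\Phi(x_{k+1})-\Phi(x_k)\big)\le-\Big(1-\frac{L\eta_k}2\Big)\|s_k\|^2-\eta_k\langle\zeta_k,s_k\rangle\le-\frac12\|s_k\|^2+\eta_k^2\|\zeta_k\|^2.$$

By (H1) and $\Phi\ge0$,

$$\tfrac12\|s_k\|^2\le\eta_k\Phi(x_k)-\eta_{k+1}\Phi(x_{k+1})+\eta_k^2\|\zeta_k\|^2.$$

Take expectations and sum. Using (10), $\sum_{k=k_0}^N\ell_k^2\le m^2\sum_{k=0}^N\|s_k\|^2$, and $\eta_k\le1/(4Lm)$, we get

$$\frac12\sum_{k=k_0}^N\mathbb E\|s_k\|^2\le\eta_{k_0}\mathbb E\Phi(x_{k_0})+3(\delta^2+m\sigma^2)\sum_{k=0}^\infty\eta_k^2+\frac3{16}\sum_{k=0}^N\mathbb E\|s_k\|^2.$$

Absorb the terms with $k\ge k_0$ in the last sum into the left side, and let $N\to\infty$. This proves (1).

*Part 2.* Apply convexity of the square in (6), with weights $1-L\eta_k$ and $L\eta_k$. This gives

$$M_\mu(x_{k+1})\le M_\mu(x_k)-L^2\eta_k\,a_\mu(x_k)^2+\tfrac32\eta_k\|\zeta_k\|^2.$$

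By (H3) and (8), $\mathbb EM_\mu(x_k)$ converges and $\liminf\mathbb E\,a_\mu(x_k)^2=0$, for each $\mu\in[2L,3L]$. Hence $\mathbb E[M_{3L}(x_k)-M_{2L}(x_k)]$ converges. The upper bound in (5) forces its limit to be $0$. The lower bound then gives $\mathbb E\,a(x_k)^2\to0$.

Under (H2), it follows that $\min_Ka=0$, so $S\cap K\ne\emptyset$. For $t>0$, compactness gives $c_t>0$ such that $a\ge c_t$ on $\{x\in K:\operatorname{dist}(x,S\cap K)\ge t\}$. Thus

$$\mathbb E\operatorname{dist}(x_k,S\cap K)\le t+c_t^{-2}\operatorname{diam}(K)\,\mathbb E\,a(x_k)^2.$$

Let $k\to\infty$ and then $t\downarrow0$. Finally, (2) follows from $S\subseteq\mathcal U_\delta$. ∎

*Proof.* **Theorem 5 (Neighborhood Attainment under Persistent Noise):** By Theorem 4(1) and (10), we have $\sum\mathbb E\ell_k^2<\infty$ and $\sup_k\mathbb E\|\zeta_k\|^2<\infty$. Fix $\mu\in[2L,3L]$. Below, $k\ge k_0$, and $C$ denotes deterministic constants independent of $k$.

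Call $q:\mathbb R\to[0,\infty)$ *admissible* if it is Lipschitz and has compact support disjoint from $V_\varepsilon$. For such $q$, set

$$\psi(t)=\int_{-\infty}^tq,\qquad h(x)=\mu\,q(M_\mu(x))\,a_\mu(x),\qquad Y_k=\|\zeta_k\|-La_\mu(x_k).$$

On $K$, the function $h$ is nonnegative, bounded and Lipschitz. Also, $\sup_k\mathbb EY_k^2<\infty$.

*Step 1: descent away from $V_\varepsilon$.* The right side of (6) equals $\mu\eta_ka_\mu(x_k)Y_k+\frac\mu2\eta_k^2Y_k^2$. Since $\psi$ is nondecreasing and both $\psi$ and $\psi'$ are Lipschitz,

$$\psi(M_\mu(x_{k+1}))\le\psi(M_\mu(x_k))+\eta_kh(x_k)Y_k+C\eta_k^2Y_k^2. \tag{11}$$

We bound the maximum in (10) by truncation, as in Lai & Robbins (1976). Let $\tau=\sqrt m\,\sigma/2$ and $N_j=(\|n_j\|-\tau)_+-\tau/m$. Since $(t-\tau)_+\le t^2/(4\tau)$, we have $\mathbb E[N_j\mid x_j]\le0$. Moreover, $\mathbb EN_j^2\le C$, and (10) gives

$$\|\zeta_k\|-\varepsilon\le\sum_{j\in\mathcal I_k}N_j+L\ell_k.$$

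For $j\in\mathcal I_k$, we have $\mathbb E[h(x_j)N_j]\le0$ and $|h(x_k)-h(x_j)|\le C\ell_k$. Therefore

$$\eta_k\mathbb E\big[h(x_k)(\|\zeta_k\|-\varepsilon)\big]\le C\eta_k\mathbb E\Big[\ell_k\Big(1+\sum_{j\in\mathcal I_k}|N_j|\Big)\Big]\le C\big(\eta_k^2+\mathbb E\ell_k^2\big). \tag{12}$$

On the compact set $\{x\in K:M_\mu(x)\in\operatorname{supp}q\}$, the definition of $V_\varepsilon$ gives $La_\mu\ge La>\varepsilon$. Hence $h\cdot(La_\mu-\varepsilon)\ge c\,q(M_\mu)$ on $K$, for some $c>0$. Combining this with (11) and (12),

$$\mathbb E\psi(M_\mu(x_{k+1}))\le\mathbb E\psi(M_\mu(x_k))-c\,\eta_k\,\mathbb Eq(M_\mu(x_k))+C\big(\eta_k^2+\mathbb E\ell_k^2\big).$$

By (8), $\mathbb E\psi(M_\mu(x_k))$ converges and $\liminf\mathbb Eq(M_\mu(x_k))=0$.

*Step 2: the full limit.* Let $q$ be smooth and admissible. The positive and negative parts of $q'$ are admissible, and $q$ is the difference of their primitives. By Step 1, $\mathbb Eq(M_\mu(x_k))$ is then a difference of convergent sequences. Its lower limit is $0$, so it tends to $0$.

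*Step 3: varying the envelope.* Let $x\in K\setminus\mathcal W_\varepsilon$. By (5), $|J(x)|>|V_\varepsilon|$, so Lemma 2 gives $\mu$ with $M_\mu(x)\notin V_\varepsilon$. Choose a smooth admissible $q$ equal to $1$ near $M_\mu(x)$. By Step 2, $x$ has a neighborhood $O$ with $\mathbb P(x_k\in O)\to0$.

Taking finite covers, $\mathbb P(x_k\in F)\to0$ for every compact $F\subseteq K\setminus\mathcal W_\varepsilon$. Since $\mathbb P(x_k\in K)=1$, the set $\mathcal W_\varepsilon$ is nonempty. The choice $F=\{x\in K:\operatorname{dist}(x,\mathcal W_\varepsilon)\ge t\}$ gives $\limsup_k\mathbb E\operatorname{dist}(x_k,\mathcal W_\varepsilon)\le t$ for every $t>0$. ∎

*Proof.* **Proposition 6 (Radius under the KL Property):**

*Part 1.* On $S$, we have $\Phi=M_{2L}=M_{3L}$. So $\Phi$ is continuous on $S\cap K$, and $V_0=\Phi(S\cap K)$. By compactness of $K$ and continuity of $a$, $M_{2L}$ and $M_{3L}$, the sets $V_\varepsilon$ decrease to $V_0$.

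Suppose $V_0$ contained a strictly decreasing sequence $\Phi(y_n)$, with $y_n\in S\cap K$. Along a subsequence, $y_n\to y\in S\cap K$ and $\Phi(y_n)\downarrow\Phi(y)$. The KL inequality at $y$, evaluated at $y_n$ for large $n$, would read $0\ge1$.

Thus each point of $V_0$ is the left endpoint of an open interval disjoint from $V_0$. These intervals are pairwise disjoint, so $V_0$ is countable. Hence $|V_\varepsilon|\downarrow0$, which gives $R(\varepsilon)\downarrow0$ and $\bigcap_{\varepsilon>0}\mathcal W_\varepsilon=S\cap K$.

*Part 2.* Let $x\in K$ with $La(x)\le\varepsilon$. By (4), $\operatorname{dist}(0,\partial\Phi(p_{3L}(x)))\le3\varepsilon$. Therefore

$$0\le M_{2L}(x)\le M_{3L}(x)=\Phi(p_{3L}(x))+\frac{3L}2a(x)^2\le(3c\varepsilon)^{1/\theta}+\frac{3\varepsilon^2}{2L}.$$

The right side bounds $|V_\varepsilon|$, and multiplying by $2/L$ gives the claim. ∎
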